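# Optimal Moment and Density Approximation in Any Dimension

Claude

*Autonomous unpublished manuscript*

Every matrix $A$ can be replaced by a matrix with $O(1/\varepsilon)$ rows that preserves $\|Ax\|^2$, for all unit vectors $x$, up to $\varepsilon\|A\|_F^2$. This paper determines what happens for higher moments. For each even $p\ge4$, a matrix $B$ satisfying
$$\big|\,\|Ax\|_p^p-\|Bx\|_p^p\,\big|\le\varepsilon\sum_i\|a_i\|^p\qquad\text{for all unit }x$$
needs $\Theta_p(\varepsilon^{-4/3})$ rows in the worst case. The same exponent governs Gaussian kernel density estimates. In $\mathbb R^d$, the number of nonnegatively weighted centers needed for uniform error $\varepsilon$ is $\min\{\sqrt d/\varepsilon,\ \varepsilon^{-4/3}\}$, up to logarithmic factors. For both problems the previous dimension-free bound was $O(1/\varepsilon^2)$. Our summaries are computed in randomized polynomial time, and they can be maintained over one stream or over distributed streams.

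## 1 Introduction

Two basic data summaries have the same size. The Misra–Gries algorithm [17] estimates all item frequencies with $O(1/\varepsilon)$ counters. Frequent Directions [15] estimates the squared norm of a matrix in all directions with $O(1/\varepsilon)$ rows. Both are quadratically smaller than a random sample, and neither count depends on the dimension. Both also return an object of the same type as their input, so the summary can be used wherever the data was.

Ghashami, Phillips and Li [9] developed this analogy into protocols for tracking a distributed matrix, and remarked that its reach was not well understood. We ask whether it continues past the second moment. It does so only in part: summaries much smaller than a sample exist, but their optimal size has exponent $4/3$.

**Motivation.** Second moments suffice for PCA, but they do not distinguish a Gaussian cloud from clustered or heavy-tailed data with the same covariance. Projection pursuit and independent component analysis therefore search over directions using fourth moments. Kernel density estimates depend on moments of every order. Such applications optimize over the query, so they need one guarantee for all queries. They also use the summary as a data set, so its weights should be nonnegative.

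**Moment and density approximation.** A weighted set $A$ consists of points $a_i$ with weights $w_i\ge0$, of total weight $W=W(A)$. For a kernel $K$, let $f_A(x)=\sum_iw_iK(a_i,x)$.

**Definition 1.** An *$\varepsilon$-summary* of $A$ is a weighted set $B$ with $\sup_x|f_A(x)-f_B(x)|\le\varepsilon W$. Its weights are nonnegative, and its points need not belong to $A$. Its *size* is its number of points.

We study two kernels.

* The *moment kernel* is $\langle a,x\rangle^p$ on the unit sphere, for an integer $p\ge2$. A matrix row $a$ is identified with the point $a/\|a\|$ of weight $\|a\|^p$. For even $p$ we have $f_A(x)=\|Ax\|_p^p$, and $p=2$ gives the guarantee of [9].
* The *Gaussian kernel* is $e^{-\|a-x\|^2/2}$ on $\mathbb R^d$. Here $f_A/W$ is the kernel density estimate.

In the tracking problem, at most $N$ points with weights in $[1,\beta]$ arrive at $m$ sites. A coordinator must hold an $\varepsilon$-summary of their union at all times.

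**Additional notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\preceq$ for the semidefinite order. Constants $C$ and $C_p$ may change between occurrences, and the latter depend only on $p$. We take $\varepsilon,\delta\le1/3$. Running times count real arithmetic operations. Outside Section 6, a tilde hides powers of $\log(1/\varepsilon)$.

**Our contributions.**

* Section 4 constructs summaries of size $O_p(\varepsilon^{-4/3})$ for moments and $\tilde O(\varepsilon^{-4/3})$ for Gaussians. The bounds do not depend on the dimension or the diameter of the data, and the algorithm runs in polynomial time.
* Section 5 proves that $\Omega_p(\varepsilon^{-4/3})$ rows are necessary for every even $p\ge4$. Thus no algorithm for these moments can match the size of Frequent Directions. For Gaussians we obtain $\tilde\Theta(\min\{\sqrt d/\varepsilon,\varepsilon^{-4/3}\})$ in every dimension.
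* Section 6 gives two tracking protocols. The second shows that the deterministic bound of $O((m/\varepsilon)\log(\beta N))$ messages from [9] holds for every normalized positive definite kernel, if messages may carry negative weights. So the larger exponent is due entirely to nonnegativity.

Section 2 reviews earlier work, and Section 3 explains the ideas.

## 2 Related Work

**Matrix approximation in streams.** Frequent Directions is due to Liberty [15], and its space is essentially optimal [8]. Distributed versions appear in [9], with later work on one-time communication [11] and update time [22]. These results concern second moments.

**Kernel summaries.** For any normalized positive definite kernel, sampling [16] or herding [3] gives size $O(1/\varepsilon^2)$. This covers both of our kernels. Phillips and Tai [18] used discrepancy to obtain size $O(\sqrt{d\log(1/\varepsilon)}/\varepsilon)$ for the Gaussian and other kernels; see [5, 13] for refinements. They also proved a lower bound of $\Omega(\min\{\sqrt d/\varepsilon,1/\varepsilon^2\})$ for *subsets* of the input. Moving the centers is an old heuristic [6]. We know of no earlier dimension-free bound below $1/\varepsilon^2$ with nonnegative weights, and of no lower bound above $1/\varepsilon$ when centers may move.

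**Signed approximations.** Greedy approximation with $k$ terms turns a Hilbert norm bound into a uniform bound that is smaller by a factor $\sqrt k$; see [21, Theorem 8]. Applied to the error of a sample, this gives $O(1/\varepsilon)$ points with signed weights. We do not claim this static fact as new.

**Other related work.** Repeated halving by discrepancy is the method of [13, 18]. Our signs come from the Gram–Schmidt walk [4], regularized as in [10]. The lower bound uses a sum of squares to confine the support of a nonnegative measure. This device is standard for exact moment problems, for instance in [7]. We need a version that tolerates error.

## 3 Insights, Heads and Tails

Take $n$ rows of norm at most $1$ and signs $\sigma_i$. Delete the rows with $\sigma_i=-1$ and double the weights of the others. The error is $\sum_i\sigma_i\langle a_i,x\rangle^p$. If halving costs $n^\alpha$, repeated halving gives size $\varepsilon^{-1/(1-\alpha)}$. Random signs achieve $\alpha=1/2$, and we want $\alpha=1/4$.

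Signs alone cannot achieve this. For $a_i=(e_0+e_i)/\sqrt2$, the error contains a multiple of $x_0^{p-1}\sum_i\sigma_ix_i$, which reaches order $\sqrt n$. But this term is only a shift of the mean, and a small displacement of the surviving rows cancels it.

In general, split each row into a *head*, lying in the top $\sqrt n$ singular directions, and a *tail*. Expand the error by its degree in the tail.

* Degree zero involves only $\sqrt n$ dimensions, where discrepancy gives error $n^{1/4}$.
* Degrees two and higher contain two tail factors. They can be viewed as random matrices of norm $n^{1/4}$.
* Degree one is the obstruction above. We cancel it by ridge regression on the heads.

**Two probabilistic tools.** The first lets us analyze signs as if they were Gaussian.

**Lemma 1.** *Let $M\succeq0$ have diagonal entries at most $1$, and let $g\sim N(0,(I+M)^{-1})$. One can sample a sign vector $\sigma$ in polynomial time so that, for each seminorm $\mathcal N$, with probability at least $1-\delta$,*
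$$\mathcal N(\sigma)\le C\sqrt{\log(1/\delta)}\;\mathbb E\,\mathcal N(g).$$

*Proof.* Given vectors $u_i$ of norm at most $1$, the Gram–Schmidt walk [4] finds signs for which $Y=\sum_i\sigma_iu_i$ satisfies $\mathbb Ee^{\langle t,Y\rangle}\le e^{C\|t\|^2}$ for all $t$. Let $\gamma$ be a standard Gaussian vector. For such $Y$ and any bounded set $T$, Talagrand's comparison theorem ([19], [20, §8.6]) gives
$$\sup_{t\in T}|\langle t,Y\rangle|\le C\Big(\mathbb E\sup_{t\in T}|\langle t,\gamma\rangle|+\sqrt{\log(1/\delta)}\,\sup_{t\in T}\|t\|\Big)$$
with probability $1-\delta$. The last supremum is at most a constant times the expectation. Every seminorm is a supremum of this form. Take the $u_i$ to be the columns of $((I+M)/2)^{1/2}$. ∎

The second tool is a case of an inequality of Latała [14]. The appendix has a short proof.

**Lemma 2.** *Let $X$ be a centered Gaussian matrix with $\mathbb E(a^TXb)^2\le s^2$ for all unit $a,b$. Suppose that $\|\mathbb EXX^T\|$ and $\|\mathbb EX^TX\|$ are at most $s^2\lambda$, and that $\mathbb E\|X\|_F^2\le s^2\lambda^2$. Then $\mathbb E\|X\|\le3s\sqrt\lambda$.*

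## 4 Summaries with Few Rows

### 4.1 Signs and Repairs

Both kernels use one subroutine. Its input is a list of at most $n$ items and an integer $J\ge1$. Item $i$ has a number $w_i\in[0,1]$, a tail $z_i\in\mathbb R^d$, and vectors $\psi_{ij}$ in Hilbert spaces $H_j$ for $0\le j\le J$. We assume
$$\|z_i\|\le1,\qquad\|\psi_{ij}\|\le1,\qquad\sum_iz_iz_i^T\preceq\sqrt n\,I.\tag{1}$$
Abbreviate $\psi_i=\psi_{i1}$, and put $G=CJ\log(J/\delta)$ for a large constant $C$.

> **Algorithm 4.1: Signs and repairs**
>
> 1. Let $M_j$ be the Gram matrix of the vectors $\psi_{ij}\otimes z_i^{\otimes j}$. Set $M=\frac1{J+1}\sum_jM_j$.
> 2. Draw $\sigma$ by Lemma 1. The caller may replace it by $-\sigma$.
> 3. Set $E=\sum_i\sigma_i\psi_iz_i^T$ and $T=\sum_i(1+\sigma_i)\psi_i\psi_i^T+2\sqrt{Gn}\,I$.
> 4. Return $\sigma$ and the displacements $v_i=-E^TT^{-1}\psi_i$.

The algorithm needs only the tails and the inner products among the $\psi_{ij}$, so it runs in polynomial time. Each $v_i$ lies in the span of the tails.

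**Lemma 3.** *For each $j$, fix a set $Q_j$ of at most $e^\ell$ unit vectors in $H_j$. With probability at least $1-\delta$, the following hold for both choices in step 2.*

*(a) For $j\ne1$, $\chi\in Q_j$ and $\|r\|\le1$,*
$$\Big|\sum_i\sigma_i\langle\psi_{ij},\chi\rangle\langle z_i,r\rangle^j\Big|\le G\big(n^{1/4}+\sqrt\ell\big).$$

*(b) $\big\|\sum_i\psi_i\big(\sigma_iz_i+(1+\sigma_i)v_i\big)^T\big\|\le Gn^{1/4}$.*

*(c) $\sum_i(1+\sigma_i)v_iv_i^T\preceq GI$, and $\|v_i\|\le Gn^{-1/4}$ for all $i$.*

*(d) $|\sum_i\sigma_iw_i|\le G\sqrt n$.*

*Proof.* We may assume that all spaces are finite-dimensional. Let $g$ be as in Lemma 1, and put $s^2=J+1$. Its covariance is at most $I$, so for any vectors $b_i$,
$$\mathbb E\Big\|\sum_ig_ib_i\Big\|^2\le\sum_i\|b_i\|^2.\tag{2}$$
Let $U$ have columns $\psi_{ij}\otimes z_i^{\otimes j}$. Since $M\succeq U^TU/s^2$, we have $U(I+M)^{-1}U^T\preceq s^2I$. Thus, for unit $\xi$,
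$$\mathbb E\Big(\sum_ig_i\langle\psi_{ij}\otimes z_i^{\otimes j},\xi\rangle\Big)^2\le s^2.\tag{3}$$

*Degrees other than one.* For $j\ge2$ and $\chi\in Q_j$, consider
$$X_\chi=\sum_ig_i\langle\psi_{ij},\chi\rangle\,z_i\big(z_i^{\otimes(j-1)}\big)^T.$$
By (1) and (2), $\mathbb EX_\chi X_\chi^T\preceq\sqrt n\,I$ and $\mathbb E\|X_\chi\|_F^2\le n$. Likewise,
$$\mathbb EX_\chi^TX_\chi\preceq\sum_i(z_iz_i^T)^{\otimes(j-1)}\preceq\sum_iz_iz_i^T\otimes I^{\otimes(j-2)}\preceq\sqrt n\,I.$$
Together with (3), Lemma 2 gives $\mathbb E\|X_\chi\|\le3sn^{1/4}$. By (3) and Gaussian concentration, the deviation of $\|X_\chi\|$ from its mean is $s$-subgaussian. Hence
$$\mathbb E\max_{\chi\in Q_j}\|X_\chi\|\le s\big(3n^{1/4}+\sqrt{2\ell}\big).$$
The same bound holds for $j=0$ with the scalar $X_\chi=\sum_ig_i\langle\psi_{i0},\chi\rangle$, whose variance is at most $s^2$.

*Degree one.* Let $\Sigma=\sum_i\psi_i\psi_i^T$ and $S=n^{1/4}(\Sigma+\sqrt n\,I)^{-1/2}$. Then $\|S\|\le1$ and $S\Sigma S\preceq\sqrt n\,I$. So Lemma 2 applies again, and
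$$\mathbb E\Big\|\sum_ig_i(S\psi_i)z_i^T\Big\|\le3sn^{1/4}.$$
Also, by (2), both $\|\sum_ig_i\psi_i\psi_i^T\|_F$ and $|\sum_ig_iw_i|$ have mean at most $\sqrt n$.

Apply Lemma 1 to these $J+3$ seminorms, each with failure probability $\delta/(J+3)$. Their values do not change when $\sigma$ is negated. Writing $\Gamma=\sqrt G\ge2$, we obtain (a), (d), and
$$E^T(\Sigma+\sqrt n\,I)^{-1}E\preceq\Gamma^2I,\qquad\Big\|\sum_i\sigma_i\psi_i\psi_i^T\Big\|\le\Gamma\sqrt n.$$

*The repair.* Let $\lambda=2\Gamma\sqrt n$. The last inequality gives $T\succeq\Sigma+\sqrt n\,I$, and so $\|T^{-1/2}E\|\le\Gamma$. Also $T\succeq\lambda I$. The matrix in (b) is
$$E-(T-\lambda I)T^{-1}E=\lambda T^{-1}E,$$
which has norm at most $\sqrt\lambda\,\Gamma\le Gn^{1/4}$. For (c),
$$\sum_i(1+\sigma_i)v_iv_i^T=E^TT^{-1}(T-\lambda I)T^{-1}E\preceq\Gamma^2I,$$
and $\|v_i\|\le\Gamma/\sqrt\lambda$. ∎

### 4.2 Reducing a Moment Summary

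Suppose $A$ has $n$ points. Call $B$ a *$\kappa$-reduction* of $A$ if it has at most $7n/8$ points and
$$\|f_A-f_B\|_\infty\le\kappa n^{-3/4}W,\qquad W(B)\le(1+\kappa n^{-1/4})W.$$

**Lemma 4.** *For the moment kernel, let $\kappa=C_p\log(1/\delta)$. If $n\ge\kappa^4$, a $\kappa$-reduction can be found in polynomial time with probability $1-\delta$.*

*Proof.* Regard $A$ as a matrix, scaled so that $W=n/2$. At least $n/2$ rows have norm at most $1$. We work with these and leave the others unchanged.

Let $H$ be spanned by the top $\min\{d,\lceil\sqrt n\rceil\}$ eigenvectors of $\sum_ia_ia_i^T$. Write $a_i=y_i+z_i$ with $y_i\in H$ and $z_i\perp H$. The trace is at most $n$, so $\sum_iz_iz_i^T\preceq\sqrt n\,I$.

Run Algorithm 4.1 with $J=p$, $\psi_{ij}=y_i^{\otimes(p-j)}$ and $w_i=\|a_i\|^p$. Orient $\sigma$ so that at least half of its entries are negative. Delete those rows, and replace each other row by $2^{1/p}(a_i+v_i)$. At least $n/4$ rows disappear.

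For the analysis, let $Q_j$ consist of all tensor products of $p-j$ vectors from a $\frac12$-net of the unit sphere of $H$. Then $\ell=O_p(\sqrt n)$. Assume the conclusions of Lemma 3. Since $n\ge\kappa^4$, they give $\|v_i\|\le1$.

Fix a unit vector $x$. Put $\alpha_i=\langle y_i,x\rangle$, $\zeta_i=\langle z_i,x\rangle$ and $\nu_i=\langle v_i,x\rangle$. The error at $x$ is
$$\sum_{j\ne1}\binom pj\sum_i\sigma_i\alpha_i^{p-j}\zeta_i^j\;+\;p\sum_i\alpha_i^{p-1}\big(\sigma_i\zeta_i+(1+\sigma_i)\nu_i\big)\;+\;\sum_i(1+\sigma_i)\rho_i,$$
where $\rho_i=(\alpha_i+\zeta_i+\nu_i)^p-(\alpha_i+\zeta_i)^p-p\alpha_i^{p-1}\nu_i$.

A multilinear form in at most $p$ arguments has norm at most $2^p$ times its maximum on the net. So (a) bounds the first sum by $C_pGn^{1/4}$. Part (b) gives the same bound for the second. The mean value theorem gives $|\rho_i|\le C_p|\nu_i|(|\zeta_i|+|\nu_i|)$. Since $\sum_i\zeta_i^2\le\sqrt n$, part (c) and Cauchy–Schwarz bound the third sum by $C_p(\sqrt{2G}\,n^{1/4}+G)$.

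By (c) and (d), the total weight grows by at most $G\sqrt n+C_pGn^{3/4}$. Dividing both bounds by $W=n/2$ proves the lemma. ∎

### 4.3 Reducing a Gaussian Summary

The Gaussian case has an unbounded domain and an infinite expansion. Each costs only logarithmic factors.

**Lemma 5.** *For the Gaussian kernel, Lemma 4 holds with $\kappa=C\log^9(n/\delta)$.*

*Proof.* Scale the weights so that $W=n/2$, and consider the at least $n/2$ points of weight at most $1$. Put $\tau=1+\sqrt{2\ln n}$ and $R=\tau(1+2\log_2n)$.

*Clusters.* Choose a remaining point and consider the balls of radius $2\tau t$ around it, for $t=0,1,\dots$. For some $t\le\log_2n$, ball $t+1$ contains at most twice as many remaining points as ball $t$. Make the remaining points of ball $t$ a cluster, remove those of ball $t+1$ from consideration, and repeat.

The clusters contain at least $n/4$ points and are more than $2\tau$ apart. Points outside the clusters stay unchanged.

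*One cluster.* Move its center to the origin, so that $\|a_i\|\le R-\tau$. Let $H$ be spanned by the top $\min\{d,\lceil R^2\sqrt n\rceil\}$ eigenvectors of $\sum_ia_ia_i^T$. Split $a_i=y_i+z_i$ as before, so that $\sum_iz_iz_i^T\preceq\sqrt n\,I$. Split a query in the same way as $x=q+r$.

Let $\phi$ be the Gaussian feature map on $H$. It takes unit values and is $1$-Lipschitz. For a vector $z$, define
$$[z]=\max\{1,\|z\|\},\qquad\hat z=z/[z],\qquad c_j(z)=e^{-\|z\|^2/2}[z]^j/\sqrt{j!}\le1.$$
With $\psi_{ij}=w_ic_j(z_i)\phi(y_i)$, expanding $e^{\langle z_i,r\rangle}$ gives
$$K_i:=w_iK(a_i,x)=\sum_{j\ge0}c_j(r)\,\langle\psi_{ij},\phi(q)\rangle\,\langle\hat z_i,\hat r\rangle^j.\tag{4}$$
For $\|x\|\le R$, term $j$ is at most $R^{2j}/j!$ in absolute value. The terms beyond $J=\lceil2eR^2\rceil$ therefore total at most $2^{-J}\le1/n$.

Run Algorithm 4.1 with tails $\hat z_i$ and failure probability $\delta/n$, and call its displacements $\hat v_i$. Let each $Q_j$ be the image under $\phi$ of a $(1/n)$-net of the radius-$R$ ball in $H$. Then
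$$G=O(\log^4(n/\delta)),\qquad\ell=O(\sqrt n\log^4n).$$
Put $v_i=[z_i]\hat v_i$. Replace $(a_i,w_i)$ by the point $a_i+v_i$ with weight
$$w_i'=(1+\sigma_i)\,w_i\exp\big(\langle z_i,v_i\rangle+\|v_i\|^2/2\big).$$
The assumption $n\ge\kappa^4$ ensures that $\theta:=R^2Gn^{-1/4}\le1$. By (c), $\|v_i\|\le\theta/R$, and hence $w_i'\le(1+\sigma_i)w_i(1+4\theta)$.

*Error near the cluster.* Suppose $\|x\|\le R$. Put $\zeta_i=\langle z_i,r\rangle$, $\nu_i=\langle v_i,r\rangle$ and $K_i^0=K_ie^{-\zeta_i}$. The new point contributes exactly $(1+\sigma_i)K_ie^{\nu_i}$. So the cluster's error is
$$\sum_i\sigma_i(K_i-K_i^0\zeta_i)\;+\;\sum_iK_i^0\big(\sigma_i\zeta_i+(1+\sigma_i)\nu_i\big)\;+\;\sum_i(1+\sigma_i)\rho_i,$$
where $\rho_i=K_i(e^{\nu_i}-1-\nu_i)+(K_i-K_i^0)\nu_i$.

The first sum consists of the terms $j\ne1$ of (4). Rounding $q$ to the net costs at most $1$ for each $j\le J$. By (a), this sum is $O(JG(n^{1/4}+\sqrt\ell))$. The second sum is at most $Gn^{1/4}$ by (b).

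For the third, note that $K_i,K_i^0\in[0,1]$, which gives $|K_i-K_i^0|\le|\zeta_i|$. As $|\nu_i|\le1$, it follows that $|\rho_i|\le\nu_i^2+|\zeta_i\nu_i|$. We have $\sum_i\zeta_i^2\le R^2\sqrt n$ and, by (c), $\sum_i(1+\sigma_i)\nu_i^2\le R^4G$. The third sum is thus at most $R^2n^{1/4}+R^3\sqrt{2G}\,n^{1/4}$. Altogether the error is $O(n^{1/4}\log^9(n/\delta))$.

*Combining clusters.* A query is within distance $\tau$ of at most one cluster, and the preceding bound applies to that cluster. The points of the other clusters move by at most $1$ and have weight at most $10$. Their total contribution, before or after the change, is at most $10ne^{-(\tau-1)^2/2}=10$.

It remains to orient the signs. By (d), we can orient the clusters one at a time so that the running total of $\sum_i\sigma_iw_i$ stays in $[-G\sqrt n,G\sqrt n]$. If fewer than half of all signs are negative, reverse every cluster. Then at least $n/8$ points disappear, and the weight grows by at most $G\sqrt n+8\theta n$. ∎

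### 4.4 Repeating the Reduction

**Theorem 1.** *In every dimension, a polynomial-time algorithm finds, with probability $1-\delta$, an $\varepsilon$-summary of total weight at most $(1+\varepsilon^{1/3})W$. Its size is*
$$O_p\big(\varepsilon^{-4/3}\log^4(1/\delta)\big)\ \text{ for moments},\qquad\varepsilon^{-4/3}\log^{O(1)}\big(1/(\varepsilon\delta)\big)\ \text{ for Gaussians}.$$

*Proof.* Fix a target size $k$. While the current size $n$ exceeds $k$, apply Lemma 4 or 5 with failure probability $\delta k/(8n)$. The sizes fall by a factor of at least $8/7$ each time, so these probabilities sum to at most $\delta$.

Let $\kappa_n$ be the parameter used at size $n$. Then $\kappa_n\le C\kappa_k(1+\log(n/k))^9$. Summing over the sizes visited gives
$$\sum\kappa_nn^{-1/4}\le C\kappa_kk^{-1/4},\qquad\sum\kappa_nn^{-3/4}\le C\kappa_kk^{-3/4}.$$
Choose $k$ of the stated order with $k\ge C'\kappa_k^4\varepsilon^{-4/3}$, for a large constant $C'$. The first sum is then at most $\varepsilon^{1/3}/2$. So $n\ge\kappa_n^4$ at every step, and the weight never exceeds $(1+\varepsilon^{1/3})W\le2W$. The second sum is at most $\varepsilon/2$, so the total error is at most $\varepsilon W$. ∎

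## 5 Lower Bounds

We encode the edges of a bipartite graph, with $D$ vertices on each side, as points. A quartic sum of squares will force each point of a summary to stay near a single edge. That is not yet enough, since Section 4 shows how much small displacements can accomplish. We also need tests that read the graph while barely responding to displacements.

### 5.1 Rounding a Point to an Edge

Let $D$ be a perfect square, and identify $\mathbb R^D$ with $\mathbb R^{\sqrt D}\otimes\mathbb R^{\sqrt D}$. Encode the vertex $a=(a_1,a_2)$ as
$$\omega_a=(e_{a_1}\otimes e_{a_2},\ e_{a_1},\ e_{a_2}),$$
and the edge $(a,b)$ as $(\omega_a,\omega_b)$. Edges are $0/1$ vectors with six ones, in dimension $d_0=2D+4\sqrt D$.

Write $y^2$ for the entrywise square of a vector, and define
$$P_0(y,u,v)=\|y-u\otimes v\|^2+\|y^2-y\|^2+\|u^2-u\|^2+\|v^2-v\|^2+(\|u\|^2-1)^2+(\|v\|^2-1)^2.$$
For $\xi=(y,u,v,z,u',v')\in\mathbb R^{d_0}$, let $P(\xi)=P_0(y,u,v)+P_0(z,u',v')$. This polynomial vanishes on edges. The absolute values of its coefficients sum to $O(D)$.

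Call $L\in\{\pm1\}^{D\times D}$ *flat* if $\|L\|\le C_0\sqrt D$. For a suitable constant $C_0$, at least half of all sign matrices are flat [20, §4.4]. Our tests are the cubics
$$F_L(\xi)=(y^2)^TLz+y^TLz^2-y^TLz.$$

**Lemma 6.** *Each $\xi\in\mathbb R^{d_0}$ can be assigned an edge $(a,b)$ so that, for every flat $L$,*
$$|F_L(\xi)-L_{ab}|\le C\Big(\sqrt{P(\xi)}+\sqrt D\,P(\xi)\Big).$$

*Proof.* Put $\pi=\sqrt{P(\xi)}$. We first find $a$ with $\|y-e_a\|\le22\pi$.

If $\pi\ge1/10$, any $a$ works, because $\|y\|\le\pi+\|u\|\|v\|\le1+2\pi$. Otherwise let $\bar u$ be the nearest $0/1$ vector to $u$. Since $|t^2-t|\ge\frac12\operatorname{dist}(t,\{0,1\})$, we have $\|u-\bar u\|\le2\pi$. Also $|\|u\|-1|\le\pi$. Thus $|\|\bar u\|-1|<0.3$, and $\bar u$ is a basis vector. The same holds for $\bar v$, and $\|y-\bar u\otimes\bar v\|\le6\pi$.

Choose $b$ for $z$ in the same way. Let $\Delta=y^2-e_a$ and $\Delta'=z^2-e_b$. Then
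$$\|\Delta\|\le\|y^2-y\|+\|y-e_a\|\le23\pi,\qquad\|\Delta\|_1\le2\|y-e_a\|+\|y-e_a\|^2,$$
and likewise for $\Delta'$. Now use the identity
$$F_L(\xi)=(y^2)^TLz^2-(y^2-y)^TL(z^2-z).$$
Expanding its first term around $(e_a,e_b)$ gives
$$|F_L(\xi)-L_{ab}|\le\|\Delta\|_1+\|\Delta'\|_1+\|L\|\big(\|\Delta\|\|\Delta'\|+\pi^2\big)=O\big(\pi+\sqrt D\,\pi^2\big).\qquad∎$$

### 5.2 A Hard Measure

**Lemma 7.** *There is $c\in(0,1)$ such that, for every large square $D$, some nonnegative measure $\mu$ on the edges, of mass at most $2$, has the following property. If a finitely supported nonnegative measure $\nu$ on $\mathbb R^{d_0}$ satisfies*
$$\Big|\int\prod_{t=1}^j\langle l_t,\xi\rangle\,d(\nu-\mu)\Big|\le\eta:=cD^{-3/2}\tag{5}$$
*for all $0\le j\le4$ and all unit vectors $l_t$, then $\nu$ has more than $cD^2$ atoms.*

*Proof.* Fix a sign matrix $M$. By Hoeffding's inequality, at most a fraction $e^{-D^2/8}$ of sign matrices $M'$ have $\langle M,M'\rangle>D^2/2$. Greedy selection therefore gives a family of at least $\frac12e^{D^2/8}$ flat matrices with pairwise inner products at most $D^2/2$.

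For $M$ in the family, let $\mu_M$ give the edge $(a,b)$ mass $(1+M_{ab})/D^2$. We also regard $\mu_M$ as a $D\times D$ matrix. Suppose that every $\mu_M$ admits a measure $\nu$ satisfying (5) with at most $k=\lfloor cD^2\rfloor$ atoms.

By (5), $\nu$ has mass at most $3$, and $\int P\,d\nu=O(D\eta)$. Each of the three terms of $F_L$ is a sum of $D$ products of linear forms. In each product one form is a row or column of $L$, of norm $\sqrt D$, and the others are coordinates. Hence
$$\Big|\int F_L\,d\nu-\langle L,\mu_M\rangle\Big|\le3D^{3/2}\eta.$$

Move every atom of $\nu$ to its edge from Lemma 6. This gives a nonnegative matrix $Z_M$ with at most $k$ nonzero entries. Because $\nu$ is nonnegative, we may integrate Lemma 6 and apply Cauchy–Schwarz. For small $c$ and all flat $L$,
$$|\langle L,Z_M-\mu_M\rangle|\le C\big(\sqrt{D\eta}+D^{3/2}\eta\big)\le\tfrac1{10}.$$

Round the entries of $Z_M$ down to multiples of $1/(40k)$. The bound becomes $1/8$. The number of possible rounded matrices is at most
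$$\binom{D^2}k\binom{121k}k\le\Big(\frac{121e^2D^2}k\Big)^k<\tfrac12e^{D^2/8},$$
for small $c$ and large $D$. So two distinct members $M,M'$ share a rounded matrix. Taking $L=M$ gives $\langle M,\mu_M-\mu_{M'}\rangle\le1/4$. But this quantity equals $1-\langle M,M'\rangle/D^2\ge1/2$, a contradiction. ∎

### 5.3 Moments and Gaussians

We use the polarization inequality. If a symmetric $p$-linear form is bounded by $1$ at $(x,\dots,x)$ for all unit $x$, then it is bounded by $p^p/p!\le e^p$ on all tuples of unit vectors.

**Theorem 2.** *For even $p\ge4$ and $d\ge\varepsilon^{-2/3}$, the worst-case size of a smallest $\varepsilon$-summary for the moment kernel is $\Theta_p(\varepsilon^{-4/3})$.*

*Proof.* The upper bound is Theorem 1 with $\delta=1/3$. For the lower bound we may assume $\varepsilon$ is small. Let $A$ have the rows $\mu(\xi)^{1/p}(1,\xi)$, with $\mu$ from Lemma 7. Then $W\le2\cdot7^{p/2}$.

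Let $B$ be an $\varepsilon$-summary. Discard its coordinates beyond the first $1+d_0$. Perturb it so that no first coordinate is zero, keeping the error below $2\varepsilon W$. Each row now has the form $t(1,\xi)$. Give $\xi$ the mass $t^p$, which is positive because $p$ is even, and call the resulting measure $\nu$.

Apply polarization with $p-j$ arguments equal to the first basis vector. It bounds the left side of (5) by $4\cdot7^{p/2}e^p\varepsilon$. Take the largest square $D$ for which this is at most $cD^{-3/2}$. Then $D=\Theta_p(\varepsilon^{-2/3})$ and $1+d_0\le d$. By Lemma 7, $B$ has more than $cD^2$ rows. ∎

**Theorem 3.** *For every $d\ge1$, the worst-case size of a smallest $\varepsilon$-summary for the Gaussian kernel on $\mathbb R^d$ is $\tilde\Theta(\min\{\sqrt d/\varepsilon,\ \varepsilon^{-4/3}\})$.*

*Proof.* The two upper bounds are [18] and Theorem 1. For the lower bound we treat one copy of $\mu$ and then combine many.

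*One copy.* Give each edge $\xi$ the weight $e^3\mu(\xi)$, and let $f$ be the resulting Gaussian sum. Put $\varepsilon_0=c'D^{-3/2}/\log^2D$, with $c'$ small and $D$ large. We claim that a nonnegative Gaussian sum $h$ with $\|h-f\|_\infty\le\varepsilon_0$ has more than $cD^2$ centers.

Suppose it has at most that many, with centers $b_i$ and weights $w_i$. Each weight is at most $\|h\|_\infty=O(1)$. So the weights of $f$ and $h$ total at most $\varepsilon_0e^{V^2}$, where $V=\sqrt{4\ln D}$.

Let $\nu$ place mass $w_ie^{-\|b_i\|^2/2}$ at the projection of $b_i$ onto $\mathbb R^{d_0}$. For a unit vector $l\in\mathbb R^{d_0}$, the function
$$\Phi(t)=(h-f)(tl)=e^{-t^2/2}\int e^{t\langle l,\xi\rangle}\,d(\nu-\mu)$$
extends to an entire function. It is bounded by $\varepsilon_0$ on the real line, and by $\varepsilon_0e^{3V^2/2}$ for $|\operatorname{Im}t|\le V$. The three-lines theorem bounds it by $e^{3/2}\varepsilon_0$ for $|\operatorname{Im}t|\le1/V$.

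Apply Cauchy's estimate to $e^{t^2/2}\Phi(t)$ on the circle $|t|=1/V$. For $j\le4$ it gives
$$\Big|\int\langle l,\xi\rangle^j\,d(\nu-\mu)\Big|\le C\varepsilon_0V^4.$$
For small $c'$, polarization now yields (5), contradicting Lemma 7.

*Many copies.* Take the largest square $D$ with $6D\le d$ and $\varepsilon_0\ge4e^3\varepsilon$. Place $T=\lfloor\varepsilon_0/(4e^3\varepsilon)\rfloor$ copies $f_1,\dots,f_T$ with origins at mutual distance at least $\Lambda$. Then $\varepsilon W\le\varepsilon_0/2$.

Consider a summary of size at most $TD^2$. Its total weight is at most $2WTD^2$, regardless of $\Lambda$. Assign each center to the nearest origin, splitting its sum into $h_1,\dots,h_T$. For large $\Lambda$ we have $\|h_t-f_t\|_\infty\le\varepsilon_0$, by three cases.

* Within $\Lambda/4$ of origin $t$, all other $h_{t'}$ and $f_{t'}$ are negligible.
* Within $\Lambda/4$ of another origin, $h_t$ and $f_t$ are negligible.
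* Elsewhere every $f_{t'}$ is negligible, so nonnegativity gives $0\le h_t\le\varepsilon W+o(1)$.

The summary therefore has at least $cTD^2=\Omega(\sqrt D/(\varepsilon\log^2D))$ centers, and $D=\tilde\Theta(\min\{d,\varepsilon^{-2/3}\})$.

If no large $D$ qualifies, then $d$ or $1/\varepsilon$ is bounded. The same splitting applied to $\lfloor1/(3\varepsilon)\rfloor$ isolated points gives the required $\Omega(1/\varepsilon)$. ∎

## 6 Distributed Moment and Density Tracking

In this section a message is one weighted point with a short label. The notation $\tilde O$ hides powers of $\log(m\beta N/(\varepsilon\delta))$, and $p$ is fixed.

### 6.1 Tracking Protocol 1

The weight bound in Theorem 1 allows the usual merge-and-reduce scheme [2].

**Lemma 8.** *For either kernel, an $\varepsilon$-summary of a stream, of weight at most $eW$, can be maintained in polynomial time with $\tilde O(\varepsilon^{-4/3})$ stored points. It is correct at all times with probability $1-\delta$.*

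*Proof.* Let $h=\lceil\log_2N\rceil+1$. Keep at most one summary of $2^i$ items at each level $i$, and answer with their union. When a level has two, unite them and apply Theorem 1 with parameters $\varepsilon'=\varepsilon/(3h^3)$ and $\delta/N$. Weights grow by a factor of at most $(1+1/h)^h\le e$. Each level adds error at most $e\varepsilon'W$, so the total is at most $\varepsilon W$. ∎

To avoid resending whole summaries, we use dyadic blocks, as in rank tracking [12]. Each site lays its items along an axis of cumulative weight, splitting an item when it crosses a block boundary. Let $s=2^h$ be the least power of two with $s\ge4/\varepsilon$.

> **Algorithm 6.1: Protocol 1, at each site**
>
> 1. Send the first unit of weight exactly.
> 2. For $U=1,2,4,\dots$, divide the epoch $[U,2U)$ into $s$ equal leaves.
> 3. On every dyadic block of $2^i$ leaves, run Lemma 8 with error $2^{-i}/(h+1)$. Send its summary when the block ends.

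The coordinator uses the root blocks of completed epochs, and at most $h$ blocks covering the completed leaves of the current epoch. It applies Theorem 1 with error $\varepsilon/6$ to the union over all sites.

**Theorem 4.** *For either kernel, with probability $1-\delta$, Protocol 1 maintains an $\varepsilon$-summary of size $\tilde O(\varepsilon^{-4/3})$ at all times. It runs in polynomial time, stores $\tilde O(\varepsilon^{-4/3})$ points per site, and sends $\tilde O(m\varepsilon^{-4/3})$ messages.*

*Proof.* Divide $\delta$ equally among all blocks and coordinator updates. A block of epoch $U$ has error at most $U/(s(h+1))$, and the roots of all earlier epochs together have at most this error. The unfinished leaf has weight at most $U/s$. A site's total error is thus at most $2U/s$, which is at most $\varepsilon/2$ times its weight. The union has weight at most $eW$, so the last reduction adds at most $\varepsilon W/2$.

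A site has $h+1$ active blocks. One epoch sends $\sum_{i\le h}(s/2^i)\,\tilde O(2^{4i/3})=\tilde O(s^{4/3})$ points, and each site has $O(\log(\beta N))$ epochs. ∎

### 6.2 Tracking Protocol 2

The second matrix protocol of [9] sends a direction when its unreported weight passes a threshold. Its analysis uses the singular value decomposition. With signed messages, a perceptron-style argument can take its place. Let $K$ be any positive definite kernel with $K(x,x)=1$.

> **Algorithm 6.2: Protocol 2, at site $j$** (initially $r=0$ and $W_j=0$)
>
> 1. On item $(a,w)$, add $w$ to $W_j$. Set $U=2^{\lfloor\log_2W_j\rfloor}$ and $\theta=\varepsilon U$.
> 2. Split $w$ into pieces $w'\le\theta$. For each piece, add $w'K(a,\cdot)$ to $r$ and run step 3.
> 3. While some $x$ has $|r(x)|>\theta$, set $t=\theta\operatorname{sign}r(x)$, send $(x,t)$, and subtract $tK(x,\cdot)$ from $r$.

**Theorem 5.** *Protocol 2 sends $O((m/\varepsilon)\log(\beta N))$ messages. At all times, the signed kernel sum of the messages is within $\varepsilon W$ of $f_A$ everywhere.*

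*Proof.* After each item, $\|r\|_\infty\le\theta\le\varepsilon W_j$. Summing over sites gives the error bound.

Consider the squared norm of $r$ in the reproducing kernel Hilbert space. A piece raises it by $2w'r(a)+w'^2\le3\theta w'$. A message lowers it by $2\theta|r(x)|-\theta^2>\theta^2$. While $W_j<2U$, the total increase since the start is at most $6\varepsilon U^2$. So a site sends at most $6/\varepsilon$ messages for each value of $U$. ∎

For our two kernels, the coordinator can search for a nearly best nonnegative approximation to this signed sum, of the size in Theorem 1. The result is a $4\varepsilon$-summary. This search and step 3 are global optimizations, so we claim no time or space bound for Protocol 2.

With one site and the fixed threshold $\theta=\varepsilon W$, the same proof gives $3/\varepsilon$ signed points. For odd $p$, a negative weight can be absorbed by negating the row. Odd moments therefore have summaries of size $O(1/\varepsilon)$, and the parity assumption in Theorem 2 is necessary.

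## 7 Conclusion

The size $O(1/\varepsilon)$ of heavy hitter summaries extends to second moments, to odd moments, and to all normalized positive definite kernels if negative weights are allowed. For even moments of order at least four, the optimal size is $\Theta_p(\varepsilon^{-4/3})$. For Gaussian densities, moving the centers gains at most logarithmic factors in the worst case up to dimension $\varepsilon^{-2/3}$, and beyond that dimension the size stops growing.

Several questions remain. Our Gaussian bounds differ by logarithmic factors, and our summaries do not preserve the total weight exactly. We also do not know whether a polynomial-time protocol can maintain these summaries with the communication of Protocol 2.

## Appendix: Proof of Lemma 2

We use the PAC-Bayesian method, as in [1]. Scale so that $s=1$, and let $V(a,b)=\mathbb E(a^TXb)^2$. Let $\pi=N(0,I/\lambda)$ be a distribution on pairs $(a,b)$. For $t>0$, put
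$$Z=\int\exp\big(t\,a^TXb-t^2V(a,b)/2\big)\,d\pi.$$
Then $\mathbb EZ=1$, and so $\mathbb E\ln Z\le0$.

For unit vectors $a_0,b_0$, let $\rho=N((a_0,b_0),I/\lambda)$. Its relative entropy with respect to $\pi$ is $\lambda$. Moreover,
$$\int V\,d\rho=V(a_0,b_0)+\frac{\mathbb E\|X^Ta_0\|^2+\mathbb E\|Xb_0\|^2}{\lambda}+\frac{\mathbb E\|X\|_F^2}{\lambda^2}\le4.$$
The variational inequality for relative entropy gives
$$t\,a_0^TXb_0\le2t^2+\lambda+\ln Z$$
for all $a_0,b_0$ simultaneously. Take the supremum and then the expectation. With $t=\sqrt{\lambda/2}$, this yields $\mathbb E\|X\|\le2t+\lambda/t=2\sqrt{2\lambda}\le3\sqrt\lambda$. ∎
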